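\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{A Short Proof of the Selective Sampling Trade-off\\ for Best-arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns \emph{selective sampling for best-arm identification}, where linear measurements arrive in an IID stream and a learner searching for the best of finitely many arms decides which of them to label. Camilleri, Xiong, Fazel, Jain and Jamieson proved that every point of the optimal trade-off between labels and stopping time can be attained up to logarithmic factors. We give a short proof of their theorem from first principles. The learner keeps an upper bound on the gap of each arm and repeatedly runs the cheapest experiment that would suffice if these bounds were exact. The analysis consists of one application of Markov's inequality and one scalar recursion. It also improves the label bound by a factor of three and shows that the learner stops almost surely.
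\end{abstract}

\section{Introduction}

We revisit the problem of \emph{selective sampling for online best-arm identification}, introduced by Camilleri, Xiong, Fazel, Jain and Jamieson \cite{source}. A learner watches an IID stream $x_1,x_2,\dots$ in $\R^d$. When $x_t$ arrives, it may pay for a noisy observation of $\langle x_t,\theta_*\rangle$, where $\theta_*$ is unknown. It must identify the maximizer of $\langle z,\theta_*\rangle$ over a finite set $\mc{Z}$ while keeping both its stopping time $\mc{U}$ and its number of labels $\mc{L}$ small. The main theorem of \cite{source}, their Theorem~2, says that for every feasible time budget some algorithm nearly meets that budget with nearly the fewest labels possible.

The proof in \cite{source} analyzes an elimination algorithm. It uses an induction on the active set, the deviation theorem for Catoni's $M$-estimator, a minimax fit of a parameter vector to the resulting estimates, Freedman's inequality for the label count, and an equivalence between two design programs. We prove the theorem with a different algorithm, for which none of these steps is needed. The simplification has three parts:
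\begin{itemize}
\item \textbf{One recursion replaces elimination.} The algorithm has no active set and no schedule of accuracies. It substitutes upper confidence bounds for the gaps in the oracle's design problem. Overestimating the gaps makes that problem easier, so no round costs more than the oracle's experiment. One inequality shows that the overestimate contracts and also forces the algorithm to stop.
\item \textbf{Time and labels are counted deterministically.} We cut the stream into blocks and request at most one label per block. The label count then needs no concentration inequality, and the design is written in the same variables as the theorem.
\item \textbf{The estimator is a formula.} Its exponential is a product of independent quadratics, whose mean can be written down. Markov's inequality bounds one tail, and an algebraic identity gives the other.
\end{itemize}
The complete proof is in Appendix~\ref{sec:upper} and quotes no result from the literature on bandits or robust estimation.

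\subsection{Related Work}

\textbf{Experimental Design for Best-Arm Identification.} The complexity measure $\rho$ below comes from \cite{soare,fiez}, and the algorithm of \cite{source} adapts the elimination method of \cite{fiez} to streams. We know of no other proof of the streaming theorem. From \cite{fiez,source} we keep the use of fresh data in each round and the comparison with the oracle by a triangle inequality through the best arm.

Using estimated gaps in place of an active set is also an existing idea; see \cite{agarwal} for contextual bandits and \cite{peace,wagenmaker,safety,li} for experimental design. The methods of \cite{wagenmaker,safety,li} are the closest to ours. They add a scheduled tolerance to the gap estimates and prove by induction that the estimates keep pace with the schedule. Using upper confidence bounds lets us drop the schedule. Our gap bound and stopping rule have the form of the gap index of \cite{gabillon,xu}.

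\medskip\noindent
\textbf{Robust Estimation and Sampling from Streams.} Inverse propensity scores for linear bandits appear in \cite{tao}. They were combined with robust means in \cite{rips}, whose second moment calculation we repeat. The function $\log(1+u+u^2/2)$ and its exponential moment bound are due to Catoni \cite{catoni}. Averaging such a function directly, with no equation to solve, is done in \cite{minsker,giulini}. Our sampler is von Neumann's rejection method \cite{vonneumann} with a bounded number of proposals, a variant studied in \cite{block}. For other ways to emulate a pool on a stream, see \cite{sabato}. Our contribution is the way these tools are combined and the short analysis that results.

\section{Selective Sampling for Best Arm Identification}

Let $\mc{Z}\subset\R^d$ be finite with $|\mc{Z}|\ge2$. Write $\triangle_{\mc{X}}$ for the probability measures on $\mc{X}\subset\R^d$ with finite second moments, and let $\nu\in\triangle_{\mc{X}}$ be known to the learner. The pairs $(x_t,y_t)$ are IID with $x_t\sim\nu$, $\E[y_t\mid x_t]=\langle x_t,\theta_*\rangle$ and $\mathrm{Var}(y_t\mid x_t)\le\sigma^2$. At time $t=1,2,\dots$ the learner
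\begin{enumerate}
\item sees $x_t$,
\item picks $Q_t\in\{0,1\}$, possibly at random, and sees $y_t$ if $Q_t=1$,
\item either continues, or stops and returns an arm $\widehat z\in\mc{Z}$.
\end{enumerate}
The stopping time is $\mc{U}$ and the number of labels is $\mc{L}=\sum_{t\le\mc{U}}Q_t$. The best arm $z_*=\arg\max_{z\in\mc{Z}}\langle z,\theta_*\rangle$ is assumed unique. The gaps are $\Delta_z=\langle z_*-z,\theta_*\rangle$, and $\Delta=\min_{z\ne z_*}\Delta_z$.

As in \cite[Appendix B]{source}, the upper bound involves a known bound $B>0$ on the mean responses. We put
\[
\Theta_B=\{\theta\in\R^d:|\langle x,\theta\rangle|\le B\text{ for all }x\in\mc{X}\},\qquad V=B^2+\sigma^2 ,
\]
so that $\E[y_t^2\mid x_t]\le V$ when $\theta_*\in\Theta_B$.

\begin{definition}
An algorithm is $\delta$-PAC on $\Theta\subseteq\R^d$ if, under every $\theta\in\Theta$ that has a unique best arm, it stops almost surely and returns that arm with probability at least $1-\delta$.
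\end{definition}

\subsection{Optimal design}

For $\lambda\in\triangle_{\mc{X}}$ let $A(\lambda)=\E_{X\sim\lambda}[XX^\top]$, and define
\[
\|v\|_\lambda=\sup\{\langle v,u\rangle:u^\top A(\lambda)u\le1\},
\qquad
\rho(\lambda)=\max_{z\ne z_*}\frac{\|z_*-z\|_\lambda^2}{\Delta_z^2}.
\]
Thus $\|v\|_\lambda^2=v^\top A(\lambda)^{\dagger}v$ if $v$ is in the range of $A(\lambda)$, where $\dagger$ denotes the pseudo-inverse, and $\|v\|_\lambda=\infty$ otherwise. Let $\|\lambda/\nu\|_\infty$ be the least $c$ such that $\lambda\le c\nu$ as measures, or $\infty$ if there is none.

An oracle that knows the gaps needs about $n=\rho(\lambda)\beta$ labels from $\lambda$, where $\beta$ is a logarithmic confidence factor. A stream of length $\tau$ can supply them, on average, when $n\lambda\le\tau\nu$. The oracle's label cost is therefore
\[
C(\tau,\beta)=\inf\big\{\rho(\lambda)\beta\;:\;\lambda\in\triangle_{\mc{X}},\ \ \|\lambda/\nu\|_\infty\,\rho(\lambda)\beta\le\tau\big\}.
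\]

\subsection{Main results}

We first recall the lower bound of \cite{source}. Its proof is the standard change of measure \cite{kaufmann,fiez}. We include it in Appendix~\ref{sec:lower} for completeness and claim no novelty for it.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mc{X}$ be bounded, let the noise be $\mc{N}(0,1)$, and let $\delta\in(0,1/2)$. Put $\kappa_\delta=2(1-2\delta)\log\frac{1-\delta}{\delta}$, which is at least $\log(1/\delta)$ when $\delta\le1/5$. Every algorithm that is $\delta$-PAC on $\R^d$ satisfies
\begin{itemize}
\item $\E[\mc{U}]\ge\rho(\nu)\,\kappa_\delta$, and
\item $\E[\mc{L}]\ge C(\E[\mc{U}],\kappa_\delta)$.
\end{itemize}
\end{theorem}

Our subject is the upper bound.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\delta\in(0,1)$, let $\theta_*\in\Theta_B$ have $\Delta\le2$, and put
\[
\beta_\delta=1024\,V\log\big(2\lceil\log_2(4/\Delta)\rceil^2|\mc{Z}|^2/\delta\big).
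\]
For every real $\tau\ge\rho(\nu)\beta_\delta$ there is an algorithm, $\delta$-PAC on $\Theta_B$, that with probability at least $1-\delta$ returns $z_*$ and satisfies
\begin{itemize}
\item $\mc{U}\le\log_2(4/\Delta)\,\tau$, and
\item $\mc{L}\le\log_2(4/\Delta)\,C(\tau,\beta_\delta)$.
\end{itemize}
If all gaps are at most $2$, one can take Algorithm~\ref{alg:main} with $g_1\equiv2$, which depends only on $\mc{Z},\nu,V,\delta$ and $\tau$.
\end{theorem}

This is \cite[Theorem 2]{source}, with the value of $\beta_\delta$ specified in its proof and without the factor $3$ in its label bound. The proof given there also uses the knowledge of $\nu$ and $B$. It needs all gaps to be at most $2$, which is the base case of its Lemma~1. We have written the conditions on $B$ and $\Delta$ into the statement because the theorem is false without them; see Appendix~\ref{sec:hyp}.

\subsection{Selective Sampling Algorithm}

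Algorithm~\ref{alg:main} carries one number $g_\ell(z)>0$ per arm into round $\ell$, intended as an upper bound on $\Delta_z$. It finds the cheapest experiment that estimates every difference $\langle z'-z,\theta_*\rangle=\Delta_z-\Delta_{z'}$ to within a fixed fraction of $g_\ell(z)+g_\ell(z')$. The outcome gives the next upper bounds.

\begin{algorithm}[ht]
\caption{Selective Sampling with Optimistic Gaps}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mc{Z},\nu,V,\delta,\tau$ and an initial guess $g_1:\mc{Z}\to(0,\infty)$
\FOR{$\ell=1,2,\dots$}
\STATE Put $\gamma_\ell=\log(2\ell^2|\mc{Z}|^2/\delta)$ and $w_\ell(z,z')=\big(g_\ell(z)+g_\ell(z')\big)/12$
\STATE Choose $(n_\ell,\lambda_\ell)$, with the positive integer $n_\ell$ as small as possible, among the solutions $(n,\lambda)$ of
\begin{equation}\label{eq:design}
n\lambda\le\max\{n,\tau\}\,\nu,\qquad
4V\gamma_\ell\,\|z'-z\|_\lambda^2<n\,w_\ell(z,z')^2\quad\text{for all }z\ne z'
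\end{equation}
\STATE $D_\ell\leftarrow\textsc{Compare}(n_\ell,\lambda_\ell,w_\ell,\gamma_\ell)$ \hfill // $D_\ell(z,z')$ estimates $\Delta_z-\Delta_{z'}$
\STATE $g_{\ell+1}(z)\leftarrow\max_{z'\ne z}\big\{D_\ell(z,z')+w_\ell(z,z')\big\}$ for every $z\in\mc{Z}$
\STATE If $g_{\ell+1}(z)\le0$ for some $z$, stop and return such a $z$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The hypothesis on $\tau$ gives $\rho(\nu)<\infty$, so every $\|z'-z\|_\nu$ is finite. Hence \eqref{eq:design} always has a solution, namely $\lambda=\nu$ with $n$ large.\footnote{The choice of $\lambda_\ell$ can be made measurable. For each $n$, consider the finite vectors $(\|z'-z\|_\lambda)_{z\ne z'}$ arising from the $\lambda$ that satisfy the first condition, and fix a sequence of such $\lambda$ whose vectors are dense among them. The second condition is strict, so the sequence contains a solution whenever one exists. Take the first.}

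\subsection{Implementation of \textsc{Compare}}

On input $(n,\lambda,w,\gamma)$, put
\[
p=\min\{1,n/\tau\},\qquad k=\lfloor1/p\rfloor,\qquad q=1-(1-p)^k .
\]
Read $n$ consecutive blocks of $k$ points from the stream. Within a block, query each arriving $x$ with probability $p\frac{d\lambda}{d\nu}(x)$ until one query has been made, and then abstain for the rest of the block. This probability is at most $1$ by the first condition in \eqref{eq:design}. Let $(X_i,Y_i)$ be the labeled pair from block $i$, or $(0,0)$ if the block had no query.

For each ordered pair $z\ne z'$, set
\[
G_i=\big\langle z'-z,\,(qA(\lambda))^\dagger X_i\big\rangle\,Y_i,\qquad \eta=\frac{2\gamma}{n\,w(z,z')},
\]
and return
\[
D(z,z')=\frac1{n\eta}\sum_{i=1}^n\log\phi(\eta G_i),\qquad\text{where }\phi(u)=1+u+\frac{u^2}2>0 .
\]

\section{Conclusion}

The trade-off of \cite{source} is attained by iterating the oracle's design on upper confidence bounds for the gaps. Optimism bounds the cost of each round, and a contraction bounds the number of rounds. We have not addressed the other results of \cite{source}, on classification and on computing designs from historical samples of $\nu$. Nor does our argument decide whether the factor $\log_2(4/\Delta)$ in the label bound is necessary.

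\appendix

\section{Selective Sampling Lower Bound}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\mc{U}\ge\mc{L}$, we may assume $\E[\mc{L}]<\infty$. The measure $\mu(S)=\E\sum_{t\le\mc{U}}Q_t\mathbf{1}\{x_t\in S\}$ has total mass $\E[\mc{L}]$. The event $\{\mc{U}\ge t\}$ is independent of $x_t$, so $\mu\le\E[\mc{U}]\,\nu$.

Fix $z\ne z_*$. Take $u$ such that $\langle z_*-z,u\rangle>\Delta_z$ and $\theta_*-u$ has a unique best arm, which cannot be $z_*$. By the chain rule, the relative entropy between the laws of the first $\min\{\mc{U},N\}$ steps under $\theta_*$ and under $\theta_*-u$ is at most $\frac12\int\langle x,u\rangle^2d\mu$. As $N\to\infty$, the probability of $\{\mc{U}\le N,\ \widehat z=z_*\}$ tends to at least $1-\delta$ under the first law and to at most $\delta$ under the second. The data processing inequality therefore gives
\[
\int\langle x,u\rangle^2\,d\mu(x)\ \ge\ 2\,\mathrm{KL}\big(\mathrm{Ber}(1-\delta),\mathrm{Ber}(\delta)\big)=\kappa_\delta .
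\]
By continuity this holds on the whole half-space $\langle z_*-z,u\rangle\ge\Delta_z$. In particular $\mu\ne0$. Putting $\lambda=\mu/\E[\mc{L}]$ and rescaling $u$, we get $\kappa_\delta\|z_*-z\|_\lambda^2\le\Delta_z^2\,\E[\mc{L}]$. Hence
\[
\rho(\lambda)\kappa_\delta\le\E[\mc{L}]
\qquad\text{and}\qquad
\|\lambda/\nu\|_\infty\,\rho(\lambda)\kappa_\delta\le\E[\mc{U}],
\]
which proves the second claim. The first follows because $A(\lambda)\preceq\|\lambda/\nu\|_\infty A(\nu)$ implies $\rho(\nu)\le\|\lambda/\nu\|_\infty\,\rho(\lambda)$. \qed

\section{Selective Sampling Upper Bound}\label{sec:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Call round $\ell$ \emph{accurate} if
\[
\big|D_\ell(z,z')-(\Delta_z-\Delta_{z'})\big|\le w_\ell(z,z')\qquad\text{for all }z\ne z'.
\]
We need one lemma, which is proved in Section~\ref{sec:round}.

\begin{lemma}\label{lem:round}
If round $\ell$ is played, it reads at most $\max\{n_\ell,\tau\}$ points and requests at most $n_\ell$ labels. Given the earlier rounds, it is accurate with probability at least $1-\delta/(2\ell^2)$.
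\end{lemma}

By the lemma, the expected number of inaccurate rounds is at most $\sum_\ell\delta/(2\ell^2)<\delta$. So this number is finite almost surely, and the event $\mc{E}$ that it is zero has probability at least $1-\delta$.

\medskip\noindent\textbf{The recursion.}
Put $r_\ell=\max_z\{g_\ell(z)-2\Delta_z\}$. Whenever round $\ell$ is played, $r_\ell\ge g_\ell(z_*)>0$. If the round is accurate, then for $z\ne z'$
\begin{align*}
\Delta_z-\Delta_{z'}\ \le\ D_\ell(z,z')+w_\ell(z,z')
&\le\Delta_z-\Delta_{z'}+\frac{g_\ell(z)+g_\ell(z')}6\\
&\le\Delta_z-\Delta_{z'}+\frac{\Delta_z+\Delta_{z'}+r_\ell}3
\ =\ 2\Delta_z+\frac{r_\ell-2(\Delta_z+\Delta_{z'})}3 .
\end{align*}
Take $z'=z_*$ in the lower bound, and use $\Delta_z+\Delta_{z'}\ge\Delta$ in the upper bound. This gives
\begin{equation}\label{eq:rec}
g_{\ell+1}(z)\ge\Delta_z\quad\text{for all }z\ne z_*,
\qquad\text{and}\qquad
r_{\ell+1}\le\frac{r_\ell-2\Delta}3 .
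\end{equation}

\medskip\noindent\textbf{The algorithm is $\delta$-PAC.}
After the last inaccurate round, \eqref{eq:rec} lowers the positive quantity $r_\ell$ by at least $2\Delta/3$ per round, so the algorithm stops almost surely. On $\mc{E}$, the first part of \eqref{eq:rec} shows that only $z_*$ can be returned. The argument so far holds for every initial guess and every parameter in $\Theta_B$ with a unique best arm.

\medskip\noindent\textbf{The number of rounds.}
Now take $g_1(z)=\max\{2,\Delta_z\}$, which is the constant $2$ when all gaps are at most $2$, and work on $\mc{E}$. We have $r_1=2$. If round $\ell+1\ge2$ is played, then $r_{\ell+1}>0$, and \eqref{eq:rec} gives
\[
2\Delta<r_\ell\le2\cdot3^{1-\ell}\le2^{2-\ell}.
\]
Hence $\ell+1<\log_2(4/\Delta)$. Since also $1\le\log_2(4/\Delta)$, at most $\log_2(4/\Delta)$ rounds are played. In each of them $1024V\gamma_\ell\le\beta_\delta$.

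\medskip\noindent\textbf{The cost of a round.}
Let $\lambda$ satisfy $\|\lambda/\nu\|_\infty\,\rho(\lambda)\beta_\delta\le\tau$, as $\nu$ does by hypothesis, and put $n=\lfloor\rho(\lambda)\beta_\delta\rfloor$. We show that $(n,\lambda)$ solves \eqref{eq:design} in every round played. The first condition holds because $n\lambda\le\tau\nu$, and comparing total masses also gives $n\le\tau$.

For the second condition, note that $g_\ell(z)\ge\Delta_z$ for every $z$, by the choice of $g_1$, by \eqref{eq:rec}, and because $g_\ell(z_*)>0$. The triangle inequality through $z_*$ then gives
\[
\|z'-z\|_\lambda\le\sqrt{\rho(\lambda)}\,(\Delta_z+\Delta_{z'})\le12\sqrt{\rho(\lambda)}\;w_\ell(z,z').
\]
So it suffices that $n>576\,V\gamma_\ell\,\rho(\lambda)$. Taking $u=\theta_*/\sqrt V$ in the definition of $\|\cdot\|_\lambda$ shows that $V\rho(\lambda)\ge1$. As $\gamma_\ell\ge1$, we indeed have
\[
n>1024\,V\gamma_\ell\,\rho(\lambda)-1\ge576\,V\gamma_\ell\,\rho(\lambda).
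\]

By minimality, $n_\ell\le n\le\min\{\tau,\rho(\lambda)\beta_\delta\}$, and taking the infimum over $\lambda$ gives $n_\ell\le C(\tau,\beta_\delta)$. By Lemma~\ref{lem:round}, each round reads at most $\tau$ points and requests at most $C(\tau,\beta_\delta)$ labels. Multiplying by the number of rounds proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:round}

Condition on the earlier rounds and drop the subscript $\ell$. The round reads $nk\le n/p=\max\{n,\tau\}$ points and requests at most one label in each of its $n$ blocks.

The blocks are IID. The probability that a block queries a point of a set $S$ is
\[
\sum_{j=0}^{k-1}(1-p)^j\,p\lambda(S)=q\lambda(S).
\]
Since $p>1/(k+1)$, we have $(1-p)^k\le(1+1/k)^{-k}\le1/2$, so $q\ge1/2$.

Fix $z\ne z'$, and write $v=z'-z$, $w=w(z,z')$, $A=A(\lambda)$ and $a=\langle v,\theta_*\rangle=\Delta_z-\Delta_{z'}$. By \eqref{eq:design}, $v$ is in the range of $A$, and
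\[
\E[G_i]=v^\top A^\dagger A\,\theta_*=a,
\qquad
\E[G_i^2]\le\frac Vq\,v^\top A^\dagger AA^\dagger v\le2V\|v\|_\lambda^2\le\frac{nw^2}{2\gamma}.
\]
Independence, the inequality $1+u\le e^u$ and the identity $n\eta w=2\gamma$ now give
\[
\E\big[e^{n\eta D(z,z')}\big]=\Big(1+\eta a+\frac{\eta^2}2\E[G_1^2]\Big)^n\le e^{n\eta a+\gamma}.
\]
By Markov's inequality, $\P\big(D(z,z')>a+w\big)\le e^{\gamma-n\eta w}=e^{-\gamma}$. Thus, outside an event of probability at most $|\mc{Z}|^2e^{-\gamma}=\delta/(2\ell^2)$, the upper bound required for accuracy holds for all ordered pairs.

The lower bound follows on the same event. Exchanging $z$ and $z'$ preserves $w$ and $\eta$ and changes the sign of $a$ and of every $G_i$. Since $\phi(u)\phi(-u)=1+u^4/4\ge1$, we get $D(z,z')\ge-D(z',z)\ge a-w$. \qed

\section{The Hypotheses of Theorem~\ref{thm:upper}}\label{sec:hyp}

These remarks are not used in the proof.

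\medskip\noindent\textbf{The scale of the gaps.}
Rescaling $\mc{Z}$ changes $\Delta$ but not $\rho$. As $\Delta$ increases from $2$ to $4$ in this way, $\beta_\delta$ stays fixed while $\log_2(4/\Delta)\tau$ tends to zero. So the statement cannot hold for all $\Delta>2$.

If $\Delta\le2$ but some gap exceeds $2$, a case not covered by the proof in \cite{source}, our initial guess depends on the instance. The statement allows this, both here and in \cite{source}, and the algorithm remains $\delta$-PAC on all of $\Theta_B$. A learner that knows only a bound $M$ on the gaps can instead rescale $\mc{Z}$ by $2/M$ and use $g_1\equiv2$. This replaces $4/\Delta$ by $2M/\Delta$ throughout.

\medskip\noindent\textbf{The bound $B$.}
The algorithm in Theorem~\ref{thm:upper} cannot be required to be $\delta$-PAC on all of $\R^d$. Let $\nu$ be uniform on the standard basis $e_1,\dots,e_d$, let the noise be $\mc{N}(0,1)$, and take $\theta_*=(1,\dots,1)$ and $\mc{Z}=\{0,\theta_*/d\}$. Then $B=\Delta=\rho(\nu)=1$, so $\tau=\beta_\delta$ is allowed and does not depend on $d$.

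Suppose that under $\theta_*$ an algorithm is correct with probability at least $1-\delta$ and stops by time $2\tau$ with probability at least $1-\delta$. With probability at least $1-2\delta-2\tau/d$, it then returns $\theta_*/d$ without having seen $e_1$. It does so with the same probability under $\theta_*-2d\,e_1$, for which the best arm is $0$. For $\delta<1/3$ and large $d$, this error probability exceeds $\delta$.

\end{document}
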